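# Learning Smooth Log-Concave Distributions at Every Condition Number, with Applications to Robust and Private Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Log-concave distributions with a Lipschitz score are the standard benchmark in the theory of sampling. The number of samples needed to learn one in high dimension is understood at two extremes. It is $d^{\Theta(\sqrt d)}$ when the potential is strongly convex with bounded condition number, and at least exponential in $d$ when no smoothness is assumed.

In this work, we determine the sample complexity between these extremes, up to polylogarithmic factors in the exponent. We show that log-concave distributions on $\mathbb R^d$ with a $\kappa$-Lipschitz score and total variance at most $d$ can be learned to total variation error $\varepsilon$ from $\exp(\widetilde O(\sqrt{\kappa d}/\varepsilon))$ samples. Neither strong convexity nor an isoperimetric assumption is needed. We also prove that $\exp(\widetilde\Omega(\min\{d,\sqrt{\kappa d}/\varepsilon\}))$ samples are necessary, even for strongly log-concave distributions with condition number $\kappa$. The sample complexity therefore becomes exponential at $\kappa=d^{1+o(1)}$. The upper bound comes from a metric entropy estimate, which we prove using the spectrum of the moment-map metric. As an application, we obtain a misspecification-robust, differentially private estimator with the same exponent.

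## 1 Introduction

### 1.1 Smooth log-concave distributions and their applications

A density $\rho=e^{-V}$ on $\mathbb R^d$ is *log-concave* if its potential $V$ is convex. It is *smooth* if its score $-\nabla V$ is Lipschitz. We study how many independent observations are needed to estimate such a density in total variation distance. The question is relevant in several areas.

**Sampling and Bayesian computation.** Sampling algorithms are usually compared on smooth log-concave targets, through their dependence on the dimension and the condition number (Dalalyan, 2017). Natural targets are often badly conditioned. Many, such as products of logistic densities, have exponential tails and are not strongly log-concave.

**Shape-constrained estimation.** Log-concavity is a widely used nonparametric assumption (Kim and Samworth, 2016). It is natural to ask how much a quantitative smoothness assumption adds to it in high dimension.

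**Score-based generative models.** Diffusion models reduce distribution learning to score estimation (Chen et al., 2023). The sample complexity of a class is the benchmark for any end-to-end guarantee on that class.

### 1.2 The role of the condition number

Without smoothness, learning a log-concave distribution to constant accuracy requires $e^{\Omega(d)}$ samples (Kur et al., 2019). Smoothness without log-concavity is no easier, even under sub-Gaussian tails (Baliga, 2026, Theorem 8).

Together, the two assumptions help. Baliga (2026) proved that $d^{\Theta(\sqrt d)}$ samples are necessary and sufficient at constant accuracy when $\frac12I\preceq\nabla^2V\preceq2I$. That upper bound extends to densities for which the Hessian of $V$ and the covariances of all Gaussian tilts are bounded by a fixed constant. Its exponent depends on this constant through a comparison factor that grows exponentially, and the class excludes exponential tails. This leaves the following questions open.

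> *How does the sample complexity grow with the condition number, and when does it become exponential? Does strong convexity matter?*

### 1.3 Our contributions

**An upper bound without strong convexity.** We prove that $\exp(\widetilde O(\sqrt{\kappa d}/\varepsilon))$ samples suffice when $0\preceq\nabla^2V\preceq\kappa I$ and the total variance is at most $d$. Informally, the exponent is the Frobenius norm of the Hessian, divided by $\varepsilon$. In the Euclidean metric this norm can be as large as $\kappa\sqrt d$. We measure it in the moment-map metric, where its mean square is at most $\kappa d$ and the Laplacian has only $d^{O(k)}$ eigenvalues below $k$.

**A matching lower bound.** We prove that $\exp(\widetilde\Omega(\sqrt{\kappa d}/\varepsilon))$ samples are necessary when $I\preceq\nabla^2V\preceq\kappa I$ and $4\le\kappa\le\varepsilon^2d$. Hence strong convexity changes the exponent by at most polylogarithmic factors. Our hard potentials are stiff in about $d/\kappa$ directions, which vary from point to point.

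**Application to robust and private estimation.** The upper bound yields a proper estimator that tolerates misspecification and satisfies pure differential privacy.

Our results concern samples, not running time. For strongly log-concave targets with constant $\kappa$, the bounds of Baliga (2026) have sharper logarithms and come with explicit algorithms.

### 1.4 Other related works

**Log-concave density estimation.** Kim and Samworth (2016), Diakonikolas et al. (2017) and Kur et al. (2019) study the dependence on the accuracy without smoothness. Our lower bound follows the outline of Baliga (2026): perturb a Gaussian by a random field, repair it with a convex envelope, and apply concentration. The Gaussian field used there has a Hessian that is symmetric in law, so it cannot exploit a large $\kappa$. We use a one-sided shot-noise field.

**Polynomial approximation.** Strongly log-concave measures admit polynomial approximation at the Gaussian rate (Bizeul, 2026). Under exponential tails the rate is only logarithmic (Bizeul and Klartag, 2025). We replace polynomials by eigenfunctions that depend on the measure.

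**Moment maps and other tools.** Moment maps and their geometry were developed by Cordero-Erausquin and Klartag (2015), Klartag (2014) and Kolesnikov (2014), and were connected to Stein kernels by Fathi (2019). We also use the heat-flow proof of Hölder's inequality (Bennett et al., 2008) and a variational form of the pinning argument (Montanari, 2008; Raghavendra and Tan, 2012).

### 1.5 Organization

Section 2 states the background results. Section 3 presents the estimator and our upper and lower bounds. Section 4 gives the application, and Section 5 discusses open questions. All proofs are in the appendices.

### 1.6 Notation

We write $[K]=\{1,\ldots,K\}$, and $|\cdot|$ for the Euclidean norm of a vector or tensor. The closed ball with center $x$ and radius $r$ is $\mathcal B(x,r)$, and $\gamma=\mathsf N(0,I_d)$. A convex function $V$ is *$\beta$-smooth* if $\beta|x|^2/2-V$ is convex, and *$\omega$-strongly convex* if $V-\omega|x|^2/2$ is convex. The Shannon entropy of a probability vector is $\mathsf H(\pi)$. The letters $c,C$ denote positive numerical constants that may change between occurrences. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\log(\kappa d/\varepsilon)$.

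## 2 Preliminaries

### 2.1 Log-concave distributions

**Lemma 1** (Borell, 1974; Brascamp and Lieb, 1976). *Let $X$ have density $e^{-W}$, with $W$ convex.*

(a) *We have $\mathbb E\exp(c|X|/\mathbb E|X|)\le2$. In particular, $(\mathbb E|X|^4)^{1/4}\le C\,\mathbb E|X|$.*

(b) *If $W\in C^2$ and $\nabla^2W\succ0$, then $\operatorname{Var}f(X)\le\mathbb E\langle\nabla f,(\nabla^2W)^{-1}\nabla f\rangle$. If $W$ is $\omega$-strongly convex, then $\operatorname{Var}f(X)\le\omega^{-1}\mathbb E|\nabla f|^2$.*

We also use the Cramér–Rao bound, which gives $\operatorname{Cov}(X)\succeq I/\beta$ when $W$ is $\beta$-smooth.

### 2.2 Optimal transport

The *Brenier map* between two densities is the almost everywhere unique gradient of a convex function that pushes the first to the second.

**Lemma 2** (Caffarelli, 1990, 2000; see also Kolesnikov, 2011).

(a) *Let $e^{-P}$ and $e^{-Q}$ be log-concave densities, with $P$ being $\beta$-smooth and $Q$ being $\omega$-strongly convex. The Brenier map from $e^{-P}$ to $e^{-Q}$ is $\sqrt{\beta/\omega}$-Lipschitz.*

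(b) *Let $\varphi$ be a strictly convex Alexandrov solution of $\det\nabla^2\varphi=h$ on $\mathbb R^d$. If $h>0$ is locally $C^{j,\theta}$, with $j\ge0$ and $0<\theta<1$, then $\varphi$ is locally $C^{j+2,\theta}$.*

### 2.3 Weighted manifolds

A Riemannian metric $g$ on $\mathbb R^d$ and a probability measure $\mu=e^{-P}dy$ define the operator
$$\mathcal Lu=e^{P}\operatorname{div}(e^{-P}g^{-1}\nabla u).$$
Its Dirichlet form is $\int\langle\nabla u,g^{-1}\nabla u\rangle\,d\mu$. We write $\mathrm{Ric}_\mu$ for the Bakry–Émery tensor and $d_g$ for the Riemannian distance.

**Lemma 3** (Kolesnikov, 2014). *Let $\Phi,P,Q\in C^\infty(\mathbb R^d)$ with $g=\nabla^2\Phi\succ0$. If $\nabla\Phi$ pushes $\mu=e^{-P}$ to $e^{-Q}$, then*
$$\mathrm{Ric}_\mu\succeq\tfrac12\nabla^2P+\tfrac12\,g\,(\nabla^2Q\circ\nabla\Phi)\,g.$$

**Lemma 4** (Wang, 1997; Bakry et al., 2014). *Suppose that $g$ and $P$ are smooth, $g$ is complete, and $\mathrm{Ric}_\mu\succeq g/2$. Then $\mathcal L$ is essentially self-adjoint on $C_c^\infty$, and the following hold.*

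(a) *If $F$ is $1$-Lipschitz for $d_g$, then $\mu(F\ge\int F\,d\mu+r)\le e^{-r^2/4}$ for $r\ge0$.*

(b) *For bounded $f$, all $t>0$ and all $y,y'$,*
$$\big(e^{t\mathcal L}f(y)\big)^2\le e^{t\mathcal L}(f^2)(y')\,\exp\Big(\frac{d_g(y,y')^2}{2(e^t-1)}\Big).$$

## 3 Learning smooth log-concave distributions

### 3.1 Problem setup

**Definition 1** (Distribution classes). We consider three classes of densities $\rho=e^{-V}$ on $\mathbb R^d$ with convex $V$.

- $\mathcal P_{d,\kappa}$: the potential is $\kappa$-smooth and $\operatorname{tr}\operatorname{Cov}(\rho)\le d$.
- $\mathcal P^{\rm sc}_{d,\kappa}$: the potential is $\kappa$-smooth and $1$-strongly convex.
- $\mathcal Q_{d,\Lambda}$: the potential is $1$-smooth and $\mathbb E_\rho|X|^2\le\Lambda$.

By Lemma 1(b), $\mathcal P^{\rm sc}_{d,\kappa}\subseteq\mathcal P_{d,\kappa}$. The normalization loses no generality. A log-concave density with an $L$-Lipschitz score and total variance at most $M$ lies, after a dilation, in $\mathcal P_{d,\kappa}$ with $\kappa d=LM$.

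For a class $\mathcal C$, let $n^*(\mathcal C,\varepsilon)$ be the least $n$ for which some estimator, given $n$ independent observations from any $\rho\in\mathcal C$, satisfies $\mathrm{TV}(\hat\rho,\rho)\le\varepsilon$ with probability at least $2/3$.

### 3.2 Estimator based on a finite cover

**Step I: Centering and scaling.** Set aside $100$ observations and let $\bar X$ be their mean. Replace every other observation $X$ by $\sqrt\kappa(X-\bar X)$. If $\rho\in\mathcal P_{d,\kappa}$, Markov's inequality gives $|\bar X-\mathbb EX|^2\le d$ with probability at least $0.99$. On this event, the new observations have a conditional law in $\mathcal Q_{d,\Lambda}$ with $\Lambda=2\kappa d$.

**Step II: Covering the class.** The following theorem is our main technical result. Define
$$\Xi(d,\Lambda,\varepsilon)=\frac{\sqrt\Lambda}{\varepsilon}\,\log^{3/2}\!\Big(\frac\Lambda\varepsilon\Big)\log(2d).$$

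**Theorem 1.** *Let $\Lambda\ge d\ge1$ and $0<\varepsilon\le1/4$. If $\rho_1,\ldots,\rho_K\in\mathcal Q_{d,\Lambda}$ have pairwise total variation distances greater than $\varepsilon$, then*
$$\log K\le\exp\big(C\,\Xi(d,\Lambda,\varepsilon)\big).$$

*Proof.* A sketch is in Appendix C.1, and the full proof is in Appendices C.2–C.5. ∎

Let $\mathcal F$ be a maximal $(\varepsilon/6)$-separated subset of $\mathcal Q_{d,\Lambda}$. It is finite by Theorem 1, and every member of the class is within $\varepsilon/6$ of it.

**Step III: Minimum distance selection.** Following Yatracos (1985), let $\mathcal Y$ consist of the sets $\{q>q'\}$ with $q,q'\in\mathcal F$. With $P_n$ the empirical measure of the transformed observations, put
$$D(q)=\max_{A\in\mathcal Y}|q(A)-P_n(A)|.\tag{1}$$
Choose a minimizer of $D$ over $\mathcal F$ and undo the transformation of Step I.

### 3.3 Minimax sample complexity

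**Theorem 2.** *For all $d\ge1$, $\kappa\ge1$ and $0<\varepsilon\le1/4$,*
$$\log n^*(\mathcal P_{d,\kappa},\varepsilon)\le C\,\frac{\sqrt{\kappa d}}{\varepsilon}\,\log^{3/2}\!\Big(\frac{\kappa d}{\varepsilon}\Big)\log(2d).$$

*Proof.* See Appendix C.6. ∎

The lower bound holds already on the strongly log-concave subclass.

**Theorem 3.** *There are numerical constants $d_0,\varepsilon_0>0$ such that, for all $d\ge d_0$, $\kappa\ge4$ and $0<\varepsilon\le\varepsilon_0$,*
$$\log n^*(\mathcal P^{\rm sc}_{d,\kappa},\varepsilon)\ge c\,\min\Big\{d,\ \frac{\sqrt{\kappa d}}{\varepsilon\log d}\Big\}.$$

*Proof.* See Appendix D. ∎

For $\varepsilon\le\varepsilon_0$ and $4\le\kappa\le\varepsilon^2d$, both classes therefore have sample complexity
$$\exp\big(\widetilde\Theta(\sqrt{\kappa d}/\varepsilon)\big).$$
At a fixed accuracy $\varepsilon\le\varepsilon_0$ and with $\kappa=4d^\theta$ for $\theta\in[0,1]$, it equals $\exp(d^{(1+\theta)/2+o(1)})$. It is $e^{o(d)}$ when $\kappa=o(d/\log^5d)$, and $e^{\Omega(d)}$ when $\kappa\ge d\log^2d$.

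## 4 Application to robust and private estimation

An estimator is *$\alpha$-differentially private* if replacing one observation changes the probability of any output event by a factor of at most $e^\alpha$. As in private hypothesis selection (Bun et al., 2019; Aden-Ali et al., 2021), we apply the exponential mechanism of McSherry and Talwar (2007) to the cover. We omit Step I and draw $\hat\rho=q\in\mathcal F$ with probability proportional to $\exp(-\alpha nD(q)/2)$.

**Theorem 4.** *Let $\Lambda\ge d$, $\alpha>0$ and $0<\varepsilon\le1/4$. This estimator is $\alpha$-differentially private and returns a member of $\mathcal Q_{d,\Lambda}$. Given $n\ge(1+\alpha^{-1})\exp(C\,\Xi(d,\Lambda,\varepsilon))$ independent observations from an arbitrary distribution $\rho$, with probability at least $0.9$ it satisfies*
$$\mathrm{TV}(\hat\rho,\rho)\le3\inf_{q\in\mathcal Q_{d,\Lambda}}\mathrm{TV}(q,\rho)+\varepsilon.$$

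*Proof.* See Appendix C.6. ∎

## 5 Discussion

The statistical difficulty of smooth log-concave distributions is governed by the square root of smoothness times total variance. Two questions remain. The first is to remove the polylogarithmic gap between Theorems 2 and 3. The second is to attain the bound of Theorem 2 in running time. Our estimator searches a doubly exponential cover, and the approximating spaces in the proof depend on the measure, so they do not directly provide features for score matching.

## Appendix A. Technical lemmas

**Lemma 5.** *Let $\mu=e^{-P}$ be a probability density, with $P\in C^\infty$ strongly convex and $\nabla^2P$ bounded. For a $C^\infty$ Lipschitz vector field $w$, put $\operatorname{div}_\mu w=\operatorname{div}w-\langle\nabla P,w\rangle$. Then*
$$\int(\operatorname{div}_\mu w)^2d\mu=\int\Big(\operatorname{tr}\big((Dw)^2\big)+\langle w,\nabla^2P\,w\rangle\Big)d\mu.$$

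*Proof.* For compactly supported $w$, the left side equals $-\sum_j\int w_j\,\partial_j(\operatorname{div}_\mu w)\,d\mu$. Substitute $\partial_j\operatorname{div}_\mu w=\operatorname{div}_\mu(\partial_jw)-\langle\nabla\partial_jP,w\rangle$ and integrate by parts again. The general case follows by smooth cutoffs and dominated convergence, because $\mu$ has Gaussian tails. ∎

Moment maps and Hessian bounds for them are known (Cordero-Erausquin and Klartag, 2015; Klartag, 2014). We prove the version that we need.

**Lemma 6.** *Let $\nu=e^{-W}$ have mean zero, with $W\in C^\infty$ and $\omega I\preceq\nabla^2W\preceq\beta I$ for some $\omega>0$. There is $\varphi\in C^\infty$ with $\beta^{-1}I\preceq\nabla^2\varphi\preceq\omega^{-1}I$ such that $e^{-\varphi}$ is a probability density and $\nabla\varphi$ pushes it to $\nu$.*

*Proof.* Let $\mathcal K$ be the set of $\beta^{-1}$-strongly convex, $\omega^{-1}$-smooth functions with $\varphi(0)=0$ and $\nabla\varphi(0)=0$. This set is convex and compact in $C^1_{\rm loc}$.

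For $\varphi\in\mathcal K$, let $\nabla\Phi$ be the Brenier map from $\mu_\varphi\propto e^{-\varphi}$ to $\nu$. Lemma 2(a), applied to this map and to its inverse, shows that $\Phi$ is $\omega^{-1}$-smooth and $\beta^{-1}$-strongly convex. Let $y_0$ minimize $\Phi$, and set $\mathcal T\varphi=\Phi(\cdot+y_0)-\Phi(y_0)\in\mathcal K$.

The map $\mathcal T$ is continuous. Indeed, if $\varphi_n\to\varphi$, the maps $\nabla\Phi_n$ are uniformly Lipschitz and have mean zero under $\mu_{\varphi_n}$. They are therefore precompact for locally uniform convergence. Every limit is the gradient of a convex function and pushes $\mu_\varphi$ to $\nu$, so it equals $\nabla\Phi$. The minimizers converge by strong convexity.

The Schauder–Tychonoff theorem gives a fixed point $\varphi$, for which $\nabla\Phi=\nabla\varphi(\cdot-y_0)$. Both $\nabla\Phi$ and $\nabla\varphi$ have mean zero under $\mu_\varphi$. Hence
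$$0=\int\langle\nabla\varphi(y)-\nabla\varphi(y-y_0),y_0\rangle\,d\mu_\varphi\ge|y_0|^2/\beta,$$
and $y_0=0$. Add a constant to $\varphi$ to normalize $e^{-\varphi}$. Since $\nabla\varphi$ is bi-Lipschitz,
$$\det\nabla^2\varphi=\exp\big(W(\nabla\varphi)-\varphi\big)\tag{2}$$
holds in the Alexandrov sense. The right side is positive and locally Lipschitz. Repeated use of Lemma 2(b) gives $\varphi\in C^\infty$. ∎

## Appendix B. Properties of the noisy potentials

Throughout Appendices B and C.1–C.4, fix $\Lambda\ge d$ and $\rho_i=e^{-V_i}\in\mathcal Q_{d,\Lambda}$ for $i\in[K]$. Assume that all $V_i$ are $\omega$-strongly convex for some $\omega>0$. None of the constants below depends on $\omega$, and Appendix C.5 removes this assumption. Write
$$\rho_{i,s}=\rho_i*\mathsf N(0,sI)=e^{-V_{i,s}}.$$

**Lemma 7.** *For $s>0$ and $j\ge1$, at every point,*
$$\frac{\omega}{1+\omega s}I\preceq\nabla^2V_{i,s}\preceq\frac1{1+s}I,\qquad s^{j+1}|\nabla^{j+1}V_{i,s}|^2\le d\,(j!)^2.$$

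*Proof.* Fix $y$. Expectations in this proof refer to the density proportional to $\exp(-V_i(x)-|x-y|^2/(2s))$, whose mean we denote by $b(y)$. Differentiation gives
$$\nabla V_{i,s}(y)=\frac{y-b(y)}s,\qquad\nabla^2V_{i,s}(y)=\frac Is-\frac{\operatorname{Cov}(X)}{s^2}.$$
Lemma 1(b) and the Cramér–Rao bound prove the first claim. That claim implies the second for $j=1$.

For $j\ge2$ we iterate the Poincaré inequality on Appell polynomials, as in Liu and Li (2022). Let
$$A_j(x)=\nabla_\theta^j\frac{e^{\langle\theta,x\rangle}}{\mathbb Ee^{\langle\theta,X\rangle}}\bigg|_{\theta=0}.$$
Then $A_0=1$, and $\mathbb EA_j=0$ for $j\ge1$. For a symmetric $j$-tensor $T$, we have $\partial_{x_l}\langle T,A_j\rangle=j\langle T(e_l,\cdot),A_{j-1}\rangle$. The Poincaré constant is at most $s$, so induction gives $\mathbb E\langle T,A_j\rangle^2\le s^j(j!)^2|T|^2$. By Cauchy–Schwarz,
$$s^j\langle T,\nabla^jb_l(y)\rangle=\mathbb E\big[(X_l-b_l(y))\langle T,A_j\rangle\big]\le s^{(j+1)/2}j!\,|T|.$$
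Thus $|\nabla^jb|^2\le d\,(j!)^2s^{1-j}$. Finally, $\nabla^{j+1}V_{i,s}=-\nabla^jb/s$. ∎

For a probability vector $\pi$ on $[K]$, define
$$\bar V_s=\sum_i\pi_iV_{i,s},\qquad U_{i,s}=V_{i,s}-\bar V_s,\qquad J_\pi(s)=-\log\int e^{-\bar V_s},\qquad\nu_s=e^{J_\pi(s)-\bar V_s}.$$
The density $\nu_s$ is the normalized geometric mean of the $\rho_{i,s}$, and it is log-concave. For every density $q$,
$$\sum_i\pi_i\,\mathrm{KL}(q\|\rho_{i,s})=\mathrm{KL}(q\|\nu_s)+J_\pi(s).\tag{3}$$

**Lemma 8.** *There is $B=C\Lambda^3\ge1$ such that the following hold for every $\pi$ and every $s>0$.*

(a) *The function $J_\pi$ is continuous on $[0,\infty)$, and $J_\pi'(s)=-\frac12\sum_i\pi_i\,\mathbb E_{\nu_s}|\nabla U_{i,s}|^2$.*

(b) *$0\le J_\pi(s)\le\min\{2\Lambda,\Lambda/(2s)\}$.*

(c) *$\mathbb E_{\nu_s}|X|^2\le C\Lambda(1+s)(1+J_\pi(s))^2$.*

(d) *$|J_\pi'(s)|\le B$, and $\operatorname{Var}_{\nu_s}(U_{i,s})\le B^2$ for every $i$.*

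*Proof.* (a) The bound $e^{-\bar V_s}\le\sum_i\pi_i\rho_{i,s}$ gives locally uniform Gaussian tails. These justify continuity and differentiation under the integral. The heat equation reads $2\partial_sV_{i,s}=\Delta V_{i,s}-|\nabla V_{i,s}|^2$, so
$$2\partial_s\bar V_s=\Delta\bar V_s-|\nabla\bar V_s|^2-\sum_i\pi_i|\nabla U_{i,s}|^2.$$
Now $J_\pi'(s)=\mathbb E_{\nu_s}\partial_s\bar V_s$, and the first two terms cancel by integration by parts.

(b) Taking $q=\nu_s$ in (3) gives nonnegativity. Taking $q=\mathsf N(0,sI)$ and using the convexity of relative entropy gives $J_\pi(s)\le\Lambda/(2s)$.

For the remaining bound, let $l$ maximize $\mathbb E_{\rho_l}V_l$. Take independent $X\sim\rho_i$ and $X'\sim\rho_l$. Smoothness gives
$$V_i(X')\le V_i(X)+\langle\nabla V_i(X),X'-X\rangle+\tfrac12|X'-X|^2.$$
The middle term has mean $-d$, and the last has mean at most $2\Lambda$. By the choice of $l$, we get $\mathrm{KL}(\rho_l\|\rho_i)\le2\Lambda$. Part (a) and (3) give $J_\pi(s)\le J_\pi(0)\le2\Lambda$.

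(c) Each $\rho_{i,s}$ has second moment at most $M_s=\Lambda(1+s)$. By (3), some $i$ has $\mathrm{KL}(\nu_s\|\rho_{i,s})\le J_\pi(s)$. The Donsker–Varadhan inequality and Lemma 1(a) give $\mathbb E_{\nu_s}|X|\le C\sqrt{M_s}(1+J_\pi(s))$. Apply Lemma 1(a) once more, to $\nu_s$.

(d) The map $\nabla V_{i,s}$ is $(1+s)^{-1}$-Lipschitz and has mean zero under $\rho_{i,s}$. Therefore
$$|\nabla V_{i,s}(x)|\le\frac{|x|+\sqrt{M_s}}{1+s},\qquad|V_{i,s}(x)-V_{i,s}(0)|\le\frac{|x|^2+M_s}{1+s}.$$
Combine these inequalities with (a)–(c) and the fourth moment bound of Lemma 1(a). ∎

## Appendix C. Proofs for the upper bounds

### C.1 Proof sketch of Theorem 1

We find weights $\pi$ with entropy close to $\log K$ and with $J_\pi(0)$ small. For a separated family, a small $J_\pi(0)$ forces $\pi$ to concentrate on one index. The two properties together bound $K$.

By Lemma 8(a), $J_\pi(0)$ is an integral over noise levels of the disagreement between scores. Three lemmas control this disagreement.

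**From scores to potentials.** At a positive noise level, agreement of the potentials implies agreement of the scores.

**Lemma 9.** *For every $\pi$, every $s>0$ and every integer $m\ge1$,*
$$-2s\,J_\pi'(s)\le3m^2\sum_i\pi_i\operatorname{Var}_{\nu_s}(U_{i,s})+d\,2^{-m}.$$

**Low-dimensional approximation.** Smooth convex functions are close to a small subspace when the error is measured under the density defined by their average. This is the source of the exponent $\sqrt{\kappa d}$.

**Lemma 10.** *Let $W_1,\ldots,W_K\in C^\infty$ be convex and $\beta$-smooth. Suppose that $W=\sum_i\pi_iW_i$ is strongly convex, and let $\nu\propto e^{-W}$. For every $k\ge2$, there is a subspace $E\subset L^2(\nu)$ containing the constants such that*
$$\dim E\le3(9d)^{2k},\qquad\sum_i\pi_i\operatorname{dist}_{L^2(\nu)}(W_i,E)^2\le\frac{2\beta\operatorname{tr}\operatorname{Cov}(\nu)}{k^2}.$$

**Reweighting.** At a cost in entropy that is independent of $K$, the potentials can be made to vary little in any one direction.

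**Lemma 11.** *Let $S\ge1$ and $0<\eta\le1$. There is $\pi$ with $\mathsf H(\pi)\ge\log K-C\Lambda^{16}S/\eta^4$ such that*
$$\sum_i\pi_i\langle U_{i,s},f\rangle_{L^2(\nu_s)}^2\le\eta$$
*for every $s\in(0,S]$ and every $f\in L^2(\nu_s)$ with mean zero and norm one.*

### C.2 Proof of Lemma 9

Put $a_0=\sum_i\pi_i\operatorname{Var}_{\nu_s}(U_{i,s})$, and $a_j=s^j\sum_i\pi_i\mathbb E_{\nu_s}|\nabla^jU_{i,s}|^2$ for $j\ge1$. Then $a_1=-2sJ_\pi'(s)$. Centering in $i$ does not increase a second moment, so Lemma 7 gives $a_{m+1}\le d\,(m!)^2$.

Let $f\in C^\infty$ have a bounded Hessian, and take norms in $L^2(\nu_s)$. Integration by parts, Lemma 5 and $\nabla^2\bar V_s\preceq I/s$ give
$$\|\nabla f\|^4\le\|f\|^2\,\|\operatorname{div}_{\nu_s}\nabla f\|^2\le\|f\|^2\big(\|\nabla^2f\|^2+s^{-1}\|\nabla f\|^2\big).$$
Apply this to each entry of $\nabla^jU_{i,s}$, or to $U_{i,s}-\mathbb E_{\nu_s}U_{i,s}$ when $j=0$. Summing with Cauchy–Schwarz yields
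$$a_{j+1}^2\le a_j(a_{j+2}+a_{j+1}),\qquad j\ge0.$$

Suppose that $a_1>3m^2a_0$. Then $a_0,a_1>0$, and the ratios $r_j=a_{j+1}/a_j$ satisfy $r_{j+1}\ge r_j-1$. By induction they are well defined and at least $2m^2$ for $j\le m$. Hence
$$a_1\le\frac{a_{m+1}}{(2m^2)^m}\le d\,2^{-m}.$$
In either case the claim follows. ∎

### C.3 Proof of Lemma 10

By translating and adding a constant, assume that $\nu=e^{-W}$ has mean zero. Take $\varphi$ from Lemma 6, and put
$$\mu=e^{-\varphi},\qquad g=\nabla^2\varphi,\qquad x=\nabla\varphi(y).$$
The map $f\mapsto f\circ\nabla\varphi$ is an isometry of $L^2(\nu)$ onto $L^2(\mu)$. The metric $g$ is comparable to the Euclidean metric, so it is complete. Lemma 3 with $P=\Phi=\varphi$ gives $\mathrm{Ric}_\mu\succeq g/2$. Thus Lemma 4 applies to the associated operator $\mathcal L$.

**Counting eigenvalues.** Bounding $d_g$ by the length of a straight segment gives
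$$d_g(y,y')^2\le\langle y-y',\nabla\varphi(y)-\nabla\varphi(y')\rangle.$$
Let $F(y)^2=\int d_g(y,y')^2d\mu(y')$. The function $F$ is $1$-Lipschitz for $d_g$. Since $\int\nabla\varphi\,d\mu=0$ and $\int\langle y,\nabla\varphi\rangle d\mu=d$, we have $\int F^2d\mu\le2d$.

Take $t=\log(1+8d)$ and $\theta=1/(16d)$. In Lemma 4(b), move the exponential to the left and integrate in $y'$. Jensen's inequality gives
$$\big(e^{t\mathcal L}f(y)\big)^2\le\|f\|_{L^2(\mu)}^2\,e^{\theta F(y)^2}.$$
Maximize over unit vectors $f$ in the span of bounded orthonormal functions $f_1,\ldots,f_p$. This shows that $\sum_j(e^{t\mathcal L}f_j)^2\le e^{\theta F^2}$ pointwise. With $\bar F=\int F\,d\mu$, Lemma 4(a) now gives
$$\|e^{t\mathcal L}\|_{\rm HS}^2\le\int e^{\theta F^2}d\mu\le e^{2\theta\bar F^2}\int e^{2\theta(F-\bar F)_+^2}d\mu\le\frac{e^{4\theta d}}{1-8\theta}\le3.$$
So $-\mathcal L$ has discrete spectrum, with at most $3e^{2tk}\le3(9d)^{2k}$ eigenvalues in $[0,k]$. Let $E$ correspond to the span of their eigenfunctions.

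**Approximation error.** Let $f\in C^\infty$ have a bounded Hessian, and let $u=f\circ\nabla\varphi$. The field $w=g^{-1}\nabla u$ equals $\nabla f(x)$. It is Lipschitz in $y$, with $Dw=\nabla^2f(x)\,g$. Consequently
$$\mathcal Lu=\operatorname{div}_\mu w=\operatorname{tr}\big(g\nabla^2f(x)\big)-\langle x,\nabla f(x)\rangle.\tag{4}$$
Both $u$ and $\mathcal Lu$ lie in $L^2(\mu)$, so $u$ is in the domain of $\mathcal L$ by essential self-adjointness. Moreover, $\int\langle w,gw\rangle d\mu=\langle u,-\mathcal Lu\rangle$. Write $u_j$ for the coefficients of $u$ in an orthonormal eigenbasis of $-\mathcal L$, with eigenvalues $\lambda_j$. Lemma 5 becomes
$$\sum_j\lambda_j(\lambda_j-1)u_j^2=\int\operatorname{tr}\big(g\nabla^2f\,g\nabla^2f\big)d\mu.$$

By Lemma 1(b) applied to $\mu$, no $\lambda_j$ lies in $(0,1)$. All terms on the left are therefore nonnegative. Take $f=W_i$ and use $0\preceq\nabla^2W_i\preceq\beta I$ to obtain
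$$k(k-1)\operatorname{dist}(W_i,E)^2\le\beta\int\operatorname{tr}\big(g\nabla^2W_i\,g\big)d\mu.\tag{5}$$

**Averaging.** The right side of (5) is linear in $W_i$. It therefore remains to prove
$$\int\operatorname{tr}\big(g\nabla^2W\,g\big)d\mu\le\operatorname{tr}\operatorname{Cov}(\nu).\tag{6}$$
This is a case of an estimate of Kolesnikov (2013), and we include the argument.

Differentiating the logarithm of (2) gives $\operatorname{tr}(g^{-1}\partial_lg)=(g\nabla W(x))_l-x_l$. Substituting this into the definition of $\mathcal L$ shows that
$$\mathcal Lv=\operatorname{tr}(g^{-1}\nabla^2v)-\langle\nabla W(x),\nabla v\rangle.$$
Differentiating once more in $y_l$ and summing over $l$ gives
$$\mathcal L(\Delta\varphi)+\Delta\varphi=\operatorname{tr}\big(g\nabla^2W\,g\big)+\sum_l\big|g^{-1/2}(\partial_lg)g^{-1/2}\big|^2.$$

Drop the last sum and integrate against $\chi_R=\chi(\nabla\varphi/R)$, where $\chi\in C_c^\infty$ takes values in $[0,1]$ and equals one near zero. By (4), $\mathcal L\chi_R$ is bounded uniformly in $R\ge1$ and tends to zero pointwise. Since $\Delta\varphi$ is bounded,
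$$\int\chi_R\,\mathcal L(\Delta\varphi)\,d\mu=\int\Delta\varphi\,\mathcal L\chi_R\,d\mu\longrightarrow0.$$
The left side of (6) is thus at most $\int\Delta\varphi\,d\mu=\int|\nabla\varphi|^2d\mu=\operatorname{tr}\operatorname{Cov}(\nu)$. Finally, $k(k-1)\ge k^2/2$. ∎

### C.4 Proof of Lemma 11

Set $\lambda=\eta^4/(196B^5)$. Let $\pi$ minimize the continuous function
$$\int_0^{S+1}J_\pi(s)\,ds-\lambda\mathsf H(\pi)$$
over the simplex. Comparison with the uniform vector and Lemma 8(b) give $\mathsf H(\pi)\ge\log K-2\Lambda(S+1)/\lambda$. This is the claimed entropy bound.

Take any $h\in[-1,1]^K$ with $\sum_i\pi_ih_i=0$, and define
$$\pi_i^\pm=\pi_i(1\pm h_i),\qquad R_s=\sum_i\pi_ih_iU_{i,s},\qquad G=J_\pi-\tfrac12(J_{\pi^+}+J_{\pi^-}).$$
For independent $X,X'\sim\nu_s$,
$$e^{2G(s)}=\mathbb E_{\nu_s}e^{R_s}\,\mathbb E_{\nu_s}e^{-R_s}=\mathbb E\cosh\big(R_s(X)-R_s(X')\big)\ge1+\operatorname{Var}_{\nu_s}(R_s).$$
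In particular $G\ge0$. We also have $\mathsf H(\pi)-\frac12(\mathsf H(\pi^+)+\mathsf H(\pi^-))\le\log2$, so minimality gives $\int_0^{S+1}G\le\lambda$.

By Lemma 8(d), $G$ is $2B$-Lipschitz. For $s\le S$, it follows that
$$\frac{\min\{G(s),1\}^2}{4B}\le\int_s^{s+1}G\le\lambda.$$
Thus $G(s)\le\eta^2/(7B^2)$, and $\operatorname{Var}_{\nu_s}(R_s)\le e^{2G(s)}-1\le\eta^2/B^2$.

Now fix $s$ and $f$ as in the lemma, and let $c_i=\langle U_{i,s},f\rangle$. Then $\sum_i\pi_ic_i=0$, and $|c_i|\le B$ by Lemma 8(d). Taking $h_i=c_i/B$ gives
$$\sum_i\pi_ic_i^2=B\langle R_s,f\rangle\le\eta.\qquad∎$$

### C.5 Proof of Theorem 1

Replace each $V_i$ by $(1-\omega)V_i+\omega|x|^2/2$ and normalize. The new potentials are $1$-smooth. By dominated convergence, the densities converge in total variation as $\omega\downarrow0$, and so do their second moments. For small $\omega$, the family remains separated and lies in $\mathcal Q_{d,2\Lambda}$. Renaming $2\Lambda$ as $\Lambda$ puts us in the setting of Appendix B.

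Let $\ell=\log(\Lambda/\varepsilon)$, and let $C_0$ be a large numerical constant. Choose
$$\delta=\frac{\varepsilon^2}{12},\qquad S=\frac\Lambda\delta,\qquad s_0=\frac\delta B,\qquad T=\log\frac S{s_0},\qquad m=\Big\lceil\log_2\frac{dT}\delta\Big\rceil,$$
$$k=C_0\,m\sqrt{\Lambda T/\delta},\qquad N=3(9d)^{2k},\qquad\eta=\frac{\delta}{6m^2TN}.$$
Then $T,m\le C\ell$ and $k\le C\sqrt\Lambda\,\ell^{3/2}/\varepsilon$. Take $\pi$ from Lemma 11.

Consider $s\in[s_0,S]$ with $J_\pi(s)\le1$. Apply Lemma 10 to $W_i=V_{i,s}$ with $\beta=1/(1+s)$. By Lemma 8(c), $\beta\operatorname{tr}\operatorname{Cov}(\nu_s)\le C\Lambda$. Centering in $i$ does not increase the mean squared distance to $E$. Applying Lemma 11 to an orthonormal basis of the mean-zero functions in $E$, we obtain
$$\sum_i\pi_i\operatorname{Var}_{\nu_s}(U_{i,s})\le N\eta+\frac{C\Lambda}{k^2}\le\frac{\delta}{3m^2T}.$$
Lemma 9 then gives
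$$-J_\pi'(s)\le\frac{\delta}{Ts}.\tag{7}$$

The function $J_\pi$ is continuous and nonincreasing, and $J_\pi(S)\le\delta$. Let $s_1$ be the least $s\in[s_0,S]$ with $J_\pi(s)\le1$. Integrating (7) over $[s_1,S]$ gives $J_\pi(s_1)\le2\delta<1$. By continuity, $s_1=s_0$. Lemma 8(d) now gives $J_\pi(0)\le3\delta$.

By (3) and Pinsker's inequality,
$$\sum_i\pi_i\,\mathrm{TV}(\nu_0,\rho_i)^2\le\varepsilon^2/8.$$
The indices with $\mathrm{TV}(\nu_0,\rho_i)>\varepsilon/2$ thus have total weight at most $1/2$. By separation, at most one index remains. Hence $\mathsf H(\pi)\le\log2+\frac12\log K$. Together with Lemma 11, this yields
$$\log K\le2\log2+C\Lambda^{16}S/\eta^4\le e^{C\ell}N^4\le\exp\big(C\,\Xi(d,\Lambda,\varepsilon)\big).\qquad∎$$

### C.6 Proofs of Theorems 2 and 4

Let $K=|\mathcal F|$, and let $\rho$ be the law of the observations used in (1). Let $q^*\in\mathcal F$ be closest to $\rho$. By Hoeffding's inequality, with probability at least $0.99$,
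$$\max_{A\in\mathcal Y}|P_n(A)-\rho(A)|\le\Delta:=\sqrt{\log(200K^2)/(2n)}.$$
Suppose that $\hat\rho\in\mathcal F$ satisfies $D(\hat\rho)\le\min D+t$. Since $\{\hat\rho>q^*\}\in\mathcal Y$, we have $\mathrm{TV}(\hat\rho,q^*)\le D(\hat\rho)+D(q^*)\le2D(q^*)+t$. Also $D(q^*)\le\mathrm{TV}(q^*,\rho)+\Delta$. Therefore
$$\mathrm{TV}(\hat\rho,\rho)\le3\inf_{q\in\mathcal Q_{d,\Lambda}}\mathrm{TV}(q,\rho)+\frac\varepsilon2+2\Delta+t.$$

For Theorem 2, we have $t=0$, and the infimum vanishes on the event of Step I.

For Theorem 4, replacing one observation changes each $D(q)$ by at most $1/n$. Each weight and the normalizer then change by a factor of at most $e^{\alpha/2}$, which proves privacy. Comparing weights with that of a minimizer shows that $t=2\log(100K)/(\alpha n)$ is valid with probability at least $0.99$.

In both cases, Theorem 1 gives $2\Delta+t\le\varepsilon/2$ at the stated sample size. ∎

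## Appendix D. Proof of Theorem 3

By monotonicity in $\varepsilon$, we may assume $\varepsilon\ge1/d$. Fix $A=4\cdot10^6$ and $m_0=16000$, and take $\varepsilon_0=1/(20A\sqrt{m_0})$. With $C_1\ge1$ the numerical constant of Lemma 12 below, set
$$m=\max\Big\{m_0,\frac d\kappa\Big\},\qquad a=\frac{A\varepsilon}{\sqrt m},\qquad k=\min\Big\{d,\frac{\sqrt{\kappa d}}{4C_1A\varepsilon\log d}\Big\},\qquad r=\frac d{\sqrt k}.$$
For large $d$, we have $m\le d$, $r\ge\sqrt d$, $k\ge c\sqrt d/\log d$, and
$$C_1ak\log d\le\frac\kappa4,\qquad\frac{10amk}d\le\frac12.\tag{8}$$
The first inequality uses $m\ge d/\kappa$. The second follows from the first when $m=d/\kappa$, and from $k\le d$ when $m=m_0$.

### D.1 Distribution construction

Let $\mathcal Z$ be a Poisson process on $\mathcal B(0,3r)$ with intensity $m/\operatorname{vol}\mathcal B(0,r)$. Write $N(x)$ for the number of its points in $\mathcal B(x,r)$.

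**Lemma 12.** *With probability at least $0.99$, for all $x\in\mathbb R^d$,*
$$\sum_{z\in\mathcal Z\cap\mathcal B(x,r)}(x-z)(x-z)^\top\preceq C_1r^2(\log d)\,I.\tag{9}$$

*Proof.* Only $|x|\le4r$ matters. Take an $(r/d)$-net of $\mathcal B(0,4r)$ and a $(1/4)$-net of the unit sphere, of sizes at most $(9d)^d$ and $9^d$. Let $r'=r(1+1/d)$. For net points $x_0$ and $w$, define
$$T(x_0,w)=\sum_{z\in\mathcal Z\cap\mathcal B(x_0,r')}\big(1+d\langle x_0-z,w\rangle^2/r'^2\big).$$
If $\xi$ is uniform in the unit ball, the even moments of $\sqrt d\,\xi_1$ are at most those of a standard Gaussian. Thus $\mathbb Ee^{d\xi_1^2/4}\le\sqrt2$. The exponential formula for Poisson processes gives
$$\mathbb Ee^{T/4}\le\exp\big(em(\sqrt2e^{1/4}-1)\big)\le e^{3d}.$$
By a union bound, all the $T(x_0,w)$ are at most $Cd\log d$ with probability at least $0.99$.

If $|x-x_0|\le r/d$, the quadratic form of the matrix in (9) at $w$ is at most $2r'^2T(x_0,w)/d$. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on a $(1/4)$-net. ∎

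Let $\psi(u)$ equal $0$ for $u\le0$, equal $u^2/2$ on $[0,1]$, and equal $u-1/2$ for $u\ge1$. For $\sigma\in\{0,1\}^{\mathcal Z}$, define
$$u_z(x)=\frac d2\Big(1-\frac{|x-z|^2}{r^2}\Big),\qquad\psi_z=\psi\circ u_z,\qquad U_\sigma=a\sum_{z\in\mathcal Z}\sigma_z\psi_z.$$
Let $F=|x|^2/4+U_\sigma$, and let $\operatorname{conv}F$ be its convex envelope. Set
$$\tilde U_\sigma=\operatorname{conv}F-|x|^2/4,\qquad\rho_\sigma\propto e^{-\tilde U_\sigma}\gamma.$$
Since $|x|^2/4$ is a convex minorant of $F$, we have $0\le\tilde U_\sigma\le U_\sigma$.

**Condition number.** Assume (9). The function $U_\sigma$ has a Lipschitz gradient. Almost everywhere, by (8),
$$\nabla^2U_\sigma=a\sum_z\sigma_z\Big(\psi''(u_z)\frac{d^2}{r^4}(x-z)(x-z)^\top-\psi'(u_z)\frac kdI\Big)\preceq C_1ak(\log d)I\preceq\frac\kappa4I.$$
Hence $F(x+v)+F(x-v)-2F(x)\le(\frac12+\frac\kappa4)|v|^2$.

The envelope inherits this inequality. To see this, translate every point of a convex combination representing $x$ by $\pm v$, and then take the infimum over such combinations. The potential $|x|^2/4+\operatorname{conv}F$ is therefore $\frac12$-strongly convex and $\frac\kappa2$-smooth. After dilation by $1/\sqrt2$, which preserves total variation distances, every $\rho_\sigma$ lies in $\mathcal P^{\rm sc}_{d,\kappa}$.

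**Contact set.** The convexity of $\psi$ and the bound $0\le\psi'\le1$ give, for all $x,y$,
$$U_\sigma(y)\ge U_\sigma(x)+\langle\nabla U_\sigma(x),y-x\rangle-\frac{akN(x)}{2d}|y-x|^2.$$
If $N(x)\le10m$, then (8) shows that the tangent plane of $F$ at $x$ is a global minorant. Consequently
$$\tilde U_\sigma(x)=U_\sigma(x)\quad\text{whenever }N(x)\le10m.\tag{10}$$

### D.2 Choosing the centers

Let $\sigma$ be uniform given $\mathcal Z$. Put $\Omega=\mathcal B(0,2\sqrt d)$, so that $\gamma(\Omega^c)\le e^{-d/2}$. For every $x$, a Chernoff bound gives $\mathbb P(N(x)>10m)\le e^{-8m}$.

For $x\in\Omega$, the ball $\mathcal B(x,r)$ contains a $\mathrm{Poisson}(m)$ number of independent uniform points of $\mathcal Z$. For each of them,
$$\mathbb P(u_z(x)>t)=(1-2t/d)_+^{d/2}\le e^{-t},\qquad\mathbb P(u_z(x)>1)\ge1/4.$$
Thus $\sum_z\psi_z(x)$ has mean at most $m$ and variance at most $2m$. The number $\bar u=\mathbb EU_\sigma(x)\le m/2$ does not depend on $x\in\Omega$.

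Let $G$ be the set of $x\in\Omega$ such that
$$N(x)\le10m,\qquad\Big|\frac a2\sum_z\psi_z(x)-\bar u\Big|\le1,\qquad\sum_z\psi_z(x)^2\ge\frac m{32}.$$
For fixed $x$, each condition fails with probability at most $10^{-3}$. For the second, use Chebyshev's inequality. For the third, apply Chebyshev's inequality to the Poisson number of centers with $u_z(x)>1$, each of which has $\psi_z(x)\ge1/2$. Hence $\mathbb E\gamma(G^c)\le0.004$ for large $d$.

Next, the intersection $\mathcal B(x,r)\cap\mathcal B(x',r)$ lies in a ball of squared radius $(r^2-|x-x'|^2/4)_+$. Since $\psi_z\le d/2$ and $k\le d$,
$$\mathbb E\sum_z\Big(\int\psi_z\,d\gamma\Big)^2\le\frac{md^2}4\iint e^{-k|x-x'|^2/(8d)}d\gamma\,d\gamma=\frac{md^2}4\Big(1+\frac k{2d}\Big)^{-d/2}\le\frac{md^2}4e^{-k/6}.$$

Finally, let $Z_\sigma=\int e^{\bar u-\tilde U_\sigma}d\gamma$. The exponential formula and the inequality $e^{-t}-1+t\le t^2/2$ for $t\ge0$ give $\mathbb Ee^{\bar u-U_\sigma(x)}\le e^{ma^2/2}\le e^{1/2}$ for $x\in\Omega$. By (10) and $\tilde U_\sigma\ge0$,
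$$\mathbb EZ_\sigma\le e^{1/2}+e^{m/2}(e^{-8m}+e^{-d/2})\le3.$$

By Lemma 12 and Markov's inequality, we can now fix a realization of $\mathcal Z$ that satisfies (9) and
$$\gamma(G)\ge\tfrac12,\qquad\sum_z\int\psi_z\,d\gamma\le100m,\qquad\sum_z\Big(\int\psi_z\,d\gamma\Big)^2\le25md^2e^{-k/6},\tag{11}$$
and for which $\mathbb P_\sigma(Z_\sigma>300)\le0.05$. By Jensen's inequality and $\tilde U_\sigma\ge0$, for every $\sigma$,
$$\frac{d\rho_\sigma}{d\gamma}\le\exp\Big(\int U_\sigma\,d\gamma\Big)\le e^{100d}.\tag{12}$$

### D.3 No distribution is close to many hypotheses

Fix a probability measure $q$, and let $h$ be the density of its absolutely continuous part with respect to $\gamma$. Put $f(w)=\min\{e^{-w},e^2\}$. For $\zeta\in\varepsilon\mathbb Z\cap[0,300]$, define
$$\Psi_\zeta(\sigma)=\int_G\big|f(U_\sigma-\bar u)-\min\{\zeta h,e^2\}\big|\,d\gamma.$$
Suppose that $\mathrm{TV}(\rho_\sigma,q)\le\varepsilon$ and $Z_\sigma\le300$. By (10), $\int_G|e^{\bar u-U_\sigma}-Z_\sigma h|\,d\gamma\le600\varepsilon$. Rounding $Z_\sigma$ to the grid and truncating at $e^2$ show that $\Psi_\zeta(\sigma)\le601\varepsilon$ for some $\zeta$.

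We now bound the mean of $\Psi_\zeta$ from below. For $x\in G$, write $U_\sigma(x)-\bar u=w+R$, where
$$|w|\le1,\qquad R=\frac a2\sum_z(2\sigma_z-1)\psi_z(x).$$
The Rademacher sum $R$ has standard deviation at least $A\varepsilon/12$ and satisfies $\mathbb ER^4\le3(\mathbb ER^2)^2$. The Paley–Zygmund inequality gives $\mathbb P(|R|\ge A\varepsilon/24)\ge3/16$.

The function $f$ is nonincreasing, with slope at most $-e^{-2}$ on $(-2,2)$. By the symmetry of $R$, for every real $v$,
$$\mathbb E|f(w+R)-v|\ge\tfrac12\mathbb E|f(w+R)-f(w-R)|\ge e^{-2}\,\mathbb E\min\{|R|,1\}\ge\frac{A\varepsilon}{128e^2}.$$
Since $\gamma(G)\ge1/2$, it follows that $\mathbb E\Psi_\zeta\ge2000\varepsilon$.

Changing $\sigma_z$ changes $\Psi_\zeta$ by at most $e^2a\int\psi_z\,d\gamma$. By (11), the squares of these bounds sum to at most $C\varepsilon^2d^2e^{-k/6}$. McDiarmid's inequality and a union bound over at most $301d$ values of $\zeta$ give, uniformly in $q$,
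$$\mathbb P_\sigma\big(\mathrm{TV}(\rho_\sigma,q)\le\varepsilon,\ Z_\sigma\le300\big)\le301d\,\exp\big(-c\,e^{k/6}/d^2\big).\tag{13}$$

### D.4 Change of measure

Draw $\sigma$ uniformly, and give an arbitrary estimator $n$ observations from $\rho_\sigma$. By (12), the probability of any event is at most $e^{100dn}$ times its probability when the observations come from $\gamma$. In that experiment the output is independent of $\sigma$, so (13) applies. Therefore
$$\mathbb P\big(\mathrm{TV}(\hat\rho,\rho_\sigma)\le\varepsilon\big)\le0.05+301d\,\exp\big(100dn-c\,e^{k/6}/d^2\big).$$
Since $k\ge c\sqrt d/\log d$, the right side is less than $2/3$ whenever $n\le e^{k/12}$ and $d\ge d_0$. Hence $\log n^*(\mathcal P^{\rm sc}_{d,\kappa},\varepsilon)\ge k/12$, which proves Theorem 3. ∎
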